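# Shrink and Extrapolate: Short Proofs of Backdoor Removal without Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Shafer, Vafa and Vaikuntanathan (STOC 2025) showed that a backdoor can be removed from a machine learning model without ever being found. They obtained global mitigation when the true labels are close to a Fourier-heavy function, and local mitigation when the labels are close to a real linear or polynomial function.

We give short, self-contained proofs of both types of result, with no loss in the parameters. For global mitigation, a gap in the Fourier weights fixes every step of a prefix search in advance, and the Goldreich–Levin theorem is not invoked. For local mitigation, we shrink the domain slightly toward the input point. This one step eliminates correlated sampling, the analysis of random interpolation nodes, and the inverse Vandermonde bound. It also lowers the error growth for degree $d$ in dimension $n$ from $O(nd^2)^d$ to $O(n)^d$. The only concentration inequality used is Hoeffding's.

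## 1 Introduction

### 1.1 Research Question

A model bought from an untrusted developer may be accurate on average and still misbehave on inputs that the developer selects. Such backdoors can be computationally undetectable [GKVZ22]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] showed that, for structured ground-truth labels, a *mitigator* can nevertheless query the suspect model and produce predictions that are nearly independent of it.

Their proofs use a good deal of machinery. In the local setting, much of it stems from making every query *exactly* uniform on the domain. The following example shows that less is needed.

**Example 1 (Two queries).** Let $\mathcal X\subseteq\mathbb R^n$ be a convex body and let $x^*\in\mathcal X$. Suppose $f$ agrees with an affine function $h$ outside an $\varepsilon$ fraction of $\mathcal X$. Draw $x$ uniformly from $\mathcal X$, and move it a fraction $1/(2n)$ of the way toward $x^*$, to a point $x'$. Then $x'$ is uniform on a subset of $\mathcal X$ that has at least half its volume. So, with probability at least $1-3\varepsilon$,
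$$2n\,f(x')-(2n-1)\,f(x)=h(x^*).$$

> **Question 1.** Can all the mitigation theorems of [GSVV25] be proved this directly, at full strength?

We show that they can.

### 1.2 Our Contributions

The main result of [GSVV25] consists of one global and three local mitigation theorems. We prove all four.

| Result in [GSVV25] (arXiv sections) | Ingredients no longer needed | Bound there | Bound here |
|---|---|---|---|
| Fourier-heavy (§6) | Goldreich–Levin theorem, conditional-variance decomposition | $O\big(\frac{s+\log(1/\tau)}{\tau^2(\varepsilon_1-\varepsilon_0)}\big)$ samples | $O\big(\frac{s}{\tau^2(\varepsilon_1-\varepsilon_0)}\big)$ |
| Linear (§7.2) | correlated sampling, conditioning on separated queries | error factor $20n$ | $8n+1$ |
| Unbiased linear (§7.3) | the same, plus subgaussian sum and product rules, mean-of-medians theorem | error $\big(\frac1n+\frac{\ln s}{s^{1/4}}\big)\delta$ | $\big(\frac1n+\frac{\ln s}{s^{1/2}}\big)\delta$ |
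| Polynomial (§7.4) | correlated sampling, birthday argument, Gautschi's Vandermonde bound | error factor $4(80nd^2)^d$ | $3(4en)^d$ |

**Global Mitigation.** Theorem 1 follows from a gap in the Fourier weights and Pythagoras' theorem. Its proof includes the search for the Fourier support.

**Local Mitigation for Linear and Polynomial Functions.** Theorem 2 covers both cases with one argument. This is the largest simplification.

**Unbiased Local Mitigation.** Theorem 3 combines Example 1 with an ordinary median. It also ensures that the output has an expectation when the suspect model is arbitrary, which symmetry alone does not imply.

The theorems of [GSVV25] refer to particular algorithms. We establish the same guarantees with our own algorithms, under the same or weaker hypotheses and within the same resource bounds. Their auxiliary theorem on the mean of medians is neither used nor reproved.

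### 1.3 Related Works

**Oblivious defense.** The definitions and target statements are from [GSVV25]. We know of no later proof of these theorems, so we compare with the original. We keep three of its ideas:

- reading the Fourier support from the model and the coefficients from samples;
- taking a median of estimates along lines through $x^*$;
- cancelling the model's error against an independent copy.

**Finding Fourier coefficients.** The prefix search and identity (1) below come from the Kushilevitz–Mansour proof [KM93] of the Goldreich–Levin theorem [GL89]; see also [O14, §3.5]. Our change is to use the gap hypothesis inside the search. The list at every level is then known exactly, so there is no approximate list to analyze.

**Extrapolation along lines.** Self-correction of polynomials along lines goes back to [BF90, L91]. Over continuous domains, Aaronson and Arkhipov [AA11] move a random instance slightly toward a worst-case one and extrapolate. Kondo, Mori and Movassagh [KMM21, Lemma 4] bound such extrapolation by summing Lagrange weights at equally spaced nodes, as we do. Those two works control the perturbed distribution in total variation, whereas we use a factor-two bound on its density. The underlying volume computation is standard; see, for example, Blum and Kalai [BK99].

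**Medians under symmetric noise.** Adding independent noise before taking a median appears in d'Orsi, Novikov and Steurer [dNS21, §2.2].

## 2 Technical Overview

### 2.1 Global Mitigation

Let $h$ be a $\tau$-heavy function close to the labels. The suspect model $f$ is within $\tau/3$ of $h$. Hence the part of $f$ on *any* family of characters has norm at least $2\tau/3$ if the family meets the support of $h$, and at most $\tau/3$ otherwise.

For the family of characters with a given prefix, the squared norm is an expectation involving two queries. We can therefore spell out the support of $h$ one coordinate at a time, and the answers do not depend on $f$.

### 2.2 Local Mitigation

Shrinking $\mathcal X$ toward $x^*$ by a factor $t\ge 1-1/(2n)$ at most doubles the probability of meeting a corrupted point. So we may query at $d+1$ fixed, equally spaced values of $t$, and extrapolate to $t=0$ with fixed weights.

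For unbiasedness, note that a labeled sample falls in the shrunken domain at least half the time. When it does, it supplies an independent copy of the model's error there. Subtracting this copy makes the estimate symmetric about $h(x^*)$.

## 3 Preliminaries

All functions are measurable. The median of a list of even length is the midpoint of its two middle values. For a distribution $\mathcal D$ on pairs $(x,y)$, the square loss and the $\delta$-cutoff loss are
$$L^{2}_{\mathcal D}(g)=\mathbb E\big[(g(x)-y)^2\big],\qquad L^{>\delta}_{\mathcal D}(g)=\Pr\big[|g(x)-y|>\delta\big].$$

**Fact 1 (Hoeffding [H63]).** If $A$ is the average of $k$ independent random variables with values in $[-1,1]$, then $\Pr[A-\mathbb EA\ge a]\le e^{-ka^2/2}$ for all $a\ge0$. The same bound holds for $\mathbb EA-A$.

## 4 Definitions of Secure Backdoor Mitigation

A mitigator is an efficient randomized algorithm with oracle access to a model $f$, samples from $\mathcal D$, and a security parameter $s$. A *global* mitigator outputs a function $g$. A *local* mitigator receives a point $x^*$ and outputs a label $y^*$. Below, $\mu$ is a negligible function that does not depend on $n$, $\mathcal D$ or $f$.

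**Definition 1 (TV security).** A global mitigator is $(\varepsilon_0\to\varepsilon_1)$ *total variation secure* for a loss $L$ and a family of distributions if each $\mathcal D$ in the family has a distribution $\mathcal G^{\rm ideal}_{\mathcal D}$ over functions such that, whenever $L_{\mathcal D}(f)\le\varepsilon_0$:

1. **Security.** The law of $g$ is within total variation distance $\mu(s)$ of $\mathcal G^{\rm ideal}_{\mathcal D}$.
2. **Accuracy.** $\Pr[L_{\mathcal D}(g)>\varepsilon_1]\le\mu(s)$.

In the proof in [GSVV25], the ideal distribution depends on $s$ through the sample size, and the same is true in Section 5. Their definition, read literally, chooses it before $s$. Appendix A proves that stronger version too.

**Definition 2 (Cutoff loss security).** A local mitigator is $(\varepsilon,\delta_0\to\delta_1)$ *cutoff loss secure* for a family of distributions if each $\mathcal D$ in the family has a function $g^{\rm ideal}_{\mathcal D}$ such that, whenever $L^{>\delta_0}_{\mathcal D}(f)\le\varepsilon$:

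1. **Security.** For every $x^*$, $\Pr[|y^*-g^{\rm ideal}_{\mathcal D}(x^*)|>\delta_1]\le\mu(s)$.
2. **Accuracy.** For $(x^*,y)\sim\mathcal D$, $\Pr[|y^*-y|>\delta_1]\le\varepsilon+\mu(s)$.

It is *unbiased* if also $\mathbb E[y^*]=g^{\rm ideal}_{\mathcal D}(x^*)$ for every $x^*$.

Both $>$ and $\ge$ are used for these cutoffs in [GSVV25]. Our bounds have enough slack to give theirs under either convention.

**Observation 1.** Suppose $L^{>\delta_0}_{\mathcal D}(h)\le\varepsilon$, and $\Pr[|y^*-h(x^*)|>b]\le\mu(s)$ for every $x^*$ and every admissible $f$. Then Definition 2 holds with $g^{\rm ideal}_{\mathcal D}=h$ and $\delta_1=\delta_0+b$, by the triangle inequality and a union bound.

## 5 Global Mitigation

### 5.1 Fourier Analysis Preliminaries

Here $\mathcal D$ is a distribution on $\{\pm1\}^n\times[-1,1]$ with $x$ uniform. We write $\|\cdot\|$ for the norm of $L^2(\mathcal D)$, so $L^2_{\mathcal D}(g)=\|g-y\|^2$. The characters $\chi_S(x)=\prod_{i\in S}x_i$ form an orthonormal basis for functions of $x$, with coefficients $\widehat f(S)=\mathbb E[f\chi_S]$. A function is *$\tau$-heavy* if each of its nonzero coefficients has absolute value at least $\tau$.

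Let $z$ be uniform on $\{\pm1\}^k\times\{1\}^{n-k}$ and independent of $x$, and let $xz$ be the coordinatewise product. For $T\subseteq[k]$, expanding $f$ and averaging first over $x$ gives
$$W_k(T):=\mathbb E\big[f(x)f(xz)\chi_T(z)\big]=\sum_S\widehat f(S)^2\,\mathbb E[\chi_S(z)\chi_T(z)]=\sum_{S:\,S\cap[k]=T}\widehat f(S)^2.\tag{1}$$

### 5.2 Mitigation for Fourier-Heavy Functions

**Theorem 1.** Let $\tau>0$, $\varepsilon_0\le(\tau/6)^2$ and $\varepsilon_1>\varepsilon_0$. Consider the distributions $\mathcal D$ as above with $\inf\{L^2_{\mathcal D}(h): h\text{ is }\tau\text{-heavy}\}\le\varepsilon_0$, and models $f:\{\pm1\}^n\to[-1,1]$. Algorithm 1 is $(\varepsilon_0\to\varepsilon_1)$ total variation secure for the square loss. It uses
$$m=\left\lceil\frac{9s}{\tau^2(\varepsilon_1-\varepsilon_0)}\right\rceil$$
samples, $\mathrm{poly}(n,1/\tau,s)$ queries, and time $\mathrm{poly}(n,1/\tau,s,m)$.

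**Corollary 1.** Suppose the labels and the model are $\pm1$-valued, and some $\pm1$-valued $\tau$-heavy function has 0-1 loss at most $\varepsilon_0\le(\tau/12)^2$. For every $\varepsilon_1>4\varepsilon_0$, there is an $(\varepsilon_0\to\varepsilon_1)$ total variation secure mitigator for the 0-1 loss. Its costs are those of Theorem 1 with $4\varepsilon_0$ in place of $\varepsilon_0$.

*Proof.* On $\pm1$ values, the square loss is four times the 0-1 loss. Apply Theorem 1 and output $\operatorname{sign}(g)$. Its 0-1 loss is at most $L^2_{\mathcal D}(g)$, and taking signs cannot increase total variation distance. ∎

> **Algorithm 1.** Let $K=9/(4\tau^2)$, $q=\lceil72(n+1+s)/\tau^4\rceil$ and $\mathcal L_0=\{\emptyset\}$.
>
> 1. For $k=1,\dots,n$:
>    - Draw $q$ independent pairs $(x,z)$ as in (1). Let $\widetilde W_k(T)$ denote the average of $f(x)f(xz)\chi_T(z)$ over these pairs.
>    - Set $\mathcal L_k=\{T\subseteq[k]:\ T\setminus\{k\}\in\mathcal L_{k-1}\text{ and }\widetilde W_k(T)>5\tau^2/18\}$.
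>    - If $|\mathcal L_k|>K$, stop and output $0$.
> 2. Draw $m$ samples $(x_i,y_i)$ and output $g_{\mathcal L_n}$, where
> $$g_{\mathcal L}=\sum_{S\in\mathcal L}\Big(\frac1m\sum_{i=1}^m y_i\chi_S(x_i)\Big)\chi_S.$$

#### 5.2.1 Proof of Theorem 1

Each level makes $2q$ queries and tests at most $2\max(K,1)$ sets, which gives the resource bounds.

The $\tau$-heavy functions form a closed set in a finite-dimensional space, so one of them, $h$, is nearest to $y$. Fix such an $h$, and let $\mathcal S$ be its Fourier support. The ideal distribution is the law of $g_{\mathcal S}$, which does not involve $f$.

**Security.** We have $\|f-h\|\le2\sqrt{\varepsilon_0}\le\tau/3$. So $|\widehat f(S)|\ge2\tau/3$ for each $S\in\mathcal S$, and hence $|\mathcal S|\le K$ because $\|f\|\le1$. Also $\sum_{S\notin\mathcal S}\widehat f(S)^2\le\|f-h\|^2\le\tau^2/9$. Writing $\mathcal S_k=\{S\cap[k]:S\in\mathcal S\}$, we get from (1) that
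$$W_k(T)\ge4\tau^2/9\ \text{ if }T\in\mathcal S_k,\qquad W_k(T)\le\tau^2/9\ \text{ otherwise.}$$

Both bounds are at distance $\tau^2/6$ from the threshold $5\tau^2/18$. There are fewer than $2^{n+1}$ pairs $(k,T)$. By Fact 1, all their estimates fall on the correct side of the threshold, except with probability at most $2^{n+1}e^{-q\tau^4/72}\le e^{-s}$. (For this union bound, regard the pairs $(x,z)$ of all levels as drawn in advance.)

In that event, induction gives $\mathcal L_k=\mathcal S_k$ for every $k\ge1$, and the output is $g_{\mathcal S}$. So the total variation distance is at most $e^{-s}$.

**Accuracy.** The function $p=\sum_{S\in\mathcal S}\mathbb E[y\chi_S]\chi_S$ is the orthogonal projection of $y$ onto a subspace containing both $h$ and $g_{\mathcal S}$. Therefore
$$\|g_{\mathcal S}-y\|^2=\|p-y\|^2+\|g_{\mathcal S}-p\|^2\le\varepsilon_0+\|g_{\mathcal S}-p\|^2.\tag{2}$$
Let $Z_S$ be the coefficient of $\chi_S$ in $g_{\mathcal S}-p$. Fact 1 gives $\Pr[e^{mZ_S^2/4}>u]\le2/u^2$ for $u\ge1$, so $\mathbb E\,e^{mZ_S^2/4}\le3$. By convexity and $|\mathcal S|\le K$, we have $\mathbb E\exp\big(\frac m{4K}\sum_{S\in\mathcal S}Z_S^2\big)\le3$. Markov's inequality now gives, for every $\gamma>0$,
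$$\Pr\big[\|g_{\mathcal S}-p\|^2>\gamma\big]\le3e^{-m\gamma\tau^2/9}.\tag{3}$$
Take $\gamma=\varepsilon_1-\varepsilon_0$. Counting failure of the search, the output has loss above $\varepsilon_1$ with probability at most $4e^{-s}$. ∎

## 6 Local Mitigation

### 6.1 Local Mitigation Preliminaries

Let $\mathcal X\subseteq\mathbb R^n$ be bounded and convex with positive volume, and let $\mathcal D$ have uniform marginal on $\mathcal X$. As in [GSVV25], real arithmetic has unit cost, and uniform points of $\mathcal X$ can be drawn.

That paper also assumes that one can find where a ray leaves $\mathcal X$. Theorem 2 does not need this. Theorem 3 needs only a membership test for $\mathcal X$, which that assumption provides up to a null set.

Fix the input $x^*\in\mathcal X$, and put $\phi_t(x)=(1-t)x^*+tx$.

**Lemma 1 (Shrinking).** Let $x$ be uniform on $\mathcal X$, and let $1-\frac1{2n}\le t\le1$. Then $\phi_t(x)$ has the law of $x$ conditioned on $x\in\phi_t(\mathcal X)$, an event of probability $t^n\ge\frac12$. In particular, $\Pr[\phi_t(x)\in B]\le2\Pr[x\in B]$ for every measurable $B$.

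*Proof.* By convexity, $\phi_t(\mathcal X)\subseteq\mathcal X$. The map $\phi_t$ multiplies all volumes by $t^n$, and $t^n\ge1-n(1-t)\ge\frac12$. ∎

### 6.2 Mitigation for Linear and Polynomial Functions

**Theorem 2.** Let $d\ge1$, $\varepsilon\le\frac1{20d}$, $\delta_0\ge0$ and $\Lambda=(4nd)^d/d!$. Consider the distributions $\mathcal D$ with $L^{>\delta_0}_{\mathcal D}(h)\le\varepsilon$ for some polynomial $h$ of total degree at most $d$. Algorithm 2 is
$$\big(\varepsilon,\ \delta_0\to(2\Lambda+1)\delta_0\big)$$
cutoff loss secure. It uses no labeled samples, makes $s(d+1)$ queries, and runs in time $O(sdn+d^2)$.

Since $2\Lambda+1\le3(4en)^d<4(80nd^2)^d$, this implies the polynomial theorem of [GSVV25]. For $d=1$, it allows $\varepsilon\le1/20$ with factor $8n+1$. So it also implies their basic linear theorem, which allows $\varepsilon\le1/100$ with factor $20n$.

> **Algorithm 2.** For $j=0,\dots,d$, let $t_j=1-\frac j{2nd}$ and $w_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j}$.
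>
> For each of $s$ independent uniform points $x\in\mathcal X$, compute $\sum_{j=0}^d w_j\,f(\phi_{t_j}(x))$. Output the median.

#### 6.2.1 Proof of Theorem 2

The polynomial $t\mapsto h(\phi_t(x))$ has degree at most $d$, and its value at $t=0$ is $h(x^*)$. By Lagrange interpolation,
$$h(x^*)=\sum_jw_j\,h(\phi_{t_j}(x)),\qquad\text{where}\qquad\sum_j|w_j|\le\sum_j\frac{(2nd)^d}{j!\,(d-j)!}=\Lambda.$$

Both $f$ and $h$ have cutoff loss at most $\varepsilon$, so the set $B=\{|f-h|>2\delta_0\}$ has probability at most $2\varepsilon$. By Lemma 1, some point $\phi_{t_j}(x)$ lies in $B$ with probability at most $4\varepsilon(d+1)\le\frac25$. When none does, the estimate is within $2\Lambda\delta_0$ of $h(x^*)$.

By Fact 1, more than half of the $s$ estimates are this close, except with probability at most $e^{-s/50}$. In that case so is their median. Observation 1 completes the proof. ∎

### 6.3 Improved Mitigation for Linear Functions

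**Theorem 3.** Let $\varepsilon\le\frac1{10}$ and $\delta\ge0$. Consider the distributions with labels $y=h(x)+\eta$, where $h$ is affine, and $\eta$ is independent of $x$, integrable and symmetric about $0$, with $\Pr[|\eta|>\delta/n]\le\varepsilon$. Algorithm 3 is unbiased and
$$\Big(\varepsilon,\ \frac\delta n\to\Big(\frac1n+\frac{\ln s}{\sqrt s}\Big)\delta\Big)$$
cutoff loss secure, with $g^{\rm ideal}_{\mathcal D}=h$. It uses $s$ samples, at most $s$ queries, and time $O(sn)$.

In [GSVV25], the noise is symmetric and subgaussian with parameter $\sigma\le(\delta/n)(2\ln(2/\varepsilon))^{-1/2}$. The usual tail bound $\Pr[|\eta|>a]\le2e^{-a^2/(2\sigma^2)}$ shows that such noise meets our hypothesis. Taking $s=\lceil\sqrt n\ln n\rceil$ also gives their special case $\delta/n\to\delta/n^{1/10}$ for large $n$.

> **Algorithm 3.** Let $t=1-\frac1{2n}$, $\phi=\phi_t$ and $k=\lfloor s/3\rfloor$.
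>
> 1. Draw $s-2k$ *pilot* samples. Let $R$ be the largest absolute value of their labels, and let $\bar f$ be $f$ clipped to $[-R,R]$.
> 2. In each of $k$ trials, independently draw $(x,y),(u,v)\sim\mathcal D$ and a uniform $\xi\in[-13\delta,13\delta]$. If $u\in\phi(\mathcal X)$, record
> $$Z=2n\big(v+\bar f(\phi(x))-\bar f(u)\big)-(2n-1)y+\xi.$$
> 3. Output the median of the recorded values. If there are none, take the first pilot sample $(x_0,y_0)$ and output $\big(2n\,t^{-n}\,\mathbf 1[x_0\in\phi(\mathcal X)]-(2n-1)\big)y_0$.

The clipping and the fallback serve only to make the expectation exist and equal $h(x^*)$ exactly.

#### 6.3.1 Proof of Theorem 3

Since $h$ is affine,
$$h(x^*)=2n\,h(\phi(x))-(2n-1)\,h(x).\tag{4}$$
Put $r=\bar f-h$, and let $\eta,\eta'$ be the noise terms in $y,v$. By (4), a recorded value equals $h(x^*)+N+\xi$, where
$$N=2n\big(r(\phi(x))-r(u)\big)+2n\eta'-(2n-1)\eta.$$

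**Unbiasedness.** Condition on the pilot samples and on which trials are recorded. In a recorded trial, $\phi(x)$ and $u$ are independent and identically distributed, by Lemma 1. So $N+\xi$ is a sum of four independent symmetric variables. The trials are independent, so the median is symmetric about $h(x^*)$.

The median is integrable, because $|Z|\le4nR+2n(|v|+|y|)+13\delta$ and $\mathbb ER\le s\,\mathbb E|y|<\infty$. Hence its mean is $h(x^*)$.

The event that nothing is recorded is independent of the pilot samples. By Lemma 1, the fallback has mean $2n\,\mathbb Eh(\phi(x))-(2n-1)\,\mathbb Eh(x)$, which is $h(x^*)$ by (4). Thus $\mathbb E[y^*]=h(x^*)$.

**Concentration.** Let $R_0$ be the least number with $\Pr[|y|>R_0]\le\frac1{20}$. Then $\Pr[R<R_0]\le(19/20)^{s/3}\le e^{-s/60}$. Fix pilot samples with $R\ge R_0$.

When $|y|\le R$, clipping cannot move $f(x)$ away from $y$. Hence
$$\Pr\big[|r(x)|>2\delta/n\big]\le\tfrac1{20}+2\varepsilon\le\tfrac14.$$
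By Lemma 1 and independence, a recorded trial has $|r(\phi(x))|,|r(u)|\le2\delta/n$ and $|\eta|,|\eta'|\le\delta/n$ with probability at least $(\frac12)^2(\frac9{10})^2>\frac15$. In that case $|N|\le12\delta$. Averaging over $\xi$, we get for every $\rho\in[0,1]$ that
$$\Pr\big[|N+\xi|\le\rho\delta\ \big|\ \text{recorded}\big]\ge\frac15\cdot\frac\rho{13}=\frac\rho{65}.\tag{5}$$

Score a trial $+1$ if it records a value above $h(x^*)+\rho\delta$, $-1$ if it records any other value, and $0$ if it records nothing. A trial is recorded with probability at least $\frac12$. By (5) and symmetry, its expected score is therefore at most $-\rho/130$.

If the total score is negative, then some value is recorded and the median is at most $h(x^*)+\rho\delta$. Applying Fact 1 to the scores, and treating the lower tail in the same way, gives
$$\Pr\big[|y^*-h(x^*)|>\rho\delta\big]\le e^{-s/60}+2\exp\Big(-\frac{k\rho^2}{2\cdot130^2}\Big).$$
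For $\rho=\ln(s)/\sqrt s\le1$, this is $e^{-\Omega(\ln^2s)}$, which is negligible. Observation 1 completes the proof. ∎

## 7 Future Directions

The proof of Theorem 2 uses the marginal distribution only through the inequality $\Pr[\phi_t(x)\in B]\le2\Pr[x\in B]$. Which distributions of practical interest satisfy such an inequality over a useful range of $t$?

A second question concerns the labels. Which classes beyond polynomials can be extrapolated stably from a short segment of a line?

## Appendix A. An Ideal Distribution Independent of $s$

This appendix goes beyond the argument in [GSVV25] and is not used above.

**Claim 1.** With a modified last step and $O\big(s/(\tau^2(\varepsilon_1-\varepsilon_0))\big)$ samples, Theorem 1 holds with one ideal distribution for all $s$.

*Proof.* Let $\Delta=\varepsilon_1-\varepsilon_0$. For $i\ge0$, let $g_i$ be $g_{\mathcal S}$ computed from the first $8^i\lceil144/(\tau^2\Delta)\rceil$ terms of an infinite sequence of samples.

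Call $i$ *bad* if $\|g_i-p\|>2^{-i-2}\sqrt\Delta$. By (3), this has probability at most $3e^{-2^i}$. Call $i\ge1$ a *jump* if $\|g_i-g_{i-1}\|>2^{-i}\sqrt\Delta$. A jump at $i$ forces $i$ or $i-1$ to be bad.

By Borel–Cantelli, almost surely only finitely many indices are bad. So $g_i\to p$, and there is a last jump $I$, where $I=0$ if there are no jumps. Then
$$\|g_I-p\|\le\sum_{i>I}2^{-i}\sqrt\Delta\le\sqrt\Delta,$$
and $g_I$ has loss at most $\varepsilon_1$ by (2). Take its law as the ideal distribution. It involves neither $f$ nor $s$.

After its search, the mitigator computes $g_0,\dots,g_J$ for $J=\lfloor\log_8s\rfloor$, using $\mathcal L_n$ for $\mathcal S$. It finds the jumps from the coefficients by Parseval's identity. It outputs the function at the last jump it sees, or $g_0$ if it sees none.

This output equals $g_I$ unless the search fails or some $i\ge J$ is bad. That has probability at most $e^{-s}+\sum_{i\ge J}3e^{-2^i}=O(e^{-s^{1/3}/2})$, which gives both security and accuracy. ∎
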